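# The Complexity of Reasoning with GFODD under Sum, Average and Product Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized First Order Decision Diagrams (GFODD) represent numerical functions on relational structures. Hescott and Khardon classified evaluation, satisfiability and equivalence for GFODDs with min and max aggregation, given a unary bound on model size. They left sum, average and product open. Under the same bound, we extend their classification to every fixed prefix of min, max, sum and average: each problem is complete for an explicit class in the counting hierarchy. When the prefix starts with a sum, equivalence is no harder than evaluation. For every fixed prefix that also uses product, we classify evaluation and satisfiability under the promise of a relative gap, given in binary. There, a product directly above a sum adds no level of counting. For prefixes without this pattern we also classify exact evaluation and satisfiability, up to randomized reductions at the lowest levels, and exact equivalence when the prefix starts with min or max. All hardness results hold for sorted diagrams over equality and one binary predicate.

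## 1 Introduction

First order decision diagrams [20] and their generalization GFODD [10] were developed for decision theoretic planning in relational domains. A GFODD replaces truth values by numbers and quantifiers by aggregation operators. Hescott and Khardon [7] determined the complexity of the main problems for these diagrams when the operators are min and max and the number of objects is bounded. With $k$ blocks of operators, evaluation lies at level $k$ of the polynomial hierarchy and equivalence at level $k+1$.

Applications need more operators. Additive rewards lead to averages [11], and statistical relational models lead to products. The first open question in [7] is the complexity of reasoning with sum, average and product. This paper answers it in full for sum and average, and in large part for product.

Call sum, average and product the *arithmetic* operators. Two parameters of the aggregation prefix govern the results:

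- $k$ is the number of min and max blocks before the first arithmetic block.
- $s$ is the number of arithmetic blocks, not counting a product block directly followed by a sum or average block.

Write $\Sigma_{k,s}$ and $\Pi_{k,s}$ for $\Sigma_k^p$ and $\Pi_k^p$ relative to an oracle from level $s$ of the counting hierarchy. The prefix is fixed, the number of variables in a block is unrestricted, and the bound on model size is given in unary. For prefixes with an arithmetic block we prove the following.

(1) Without product, each problem is complete for the class shown below. In the last row, $j$ is the number of consecutive min and max blocks directly after the first block, and $O=\Sigma_{j,s-1}$.

| First block | Evaluation | Satisfiability | Equivalence | Edge Removal | Value |
|---|---|---|---|---|---|
| max | $\Sigma_{k,s}$ | $\Sigma_{k,s}$ | $\Pi_{k+1,s}$ | $\Pi_{k+1,s}$ | $\Sigma_{k+1,s}$ |
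| min | $\Pi_{k,s}$ | $\Sigma_{k+1,s}$ | $\Pi_{k+1,s}$ | $\Pi_{k+1,s}$ | $\Sigma_{k+1,s}$ |
| sum or average | $\mathrm{PP}^O$ | $\Sigma_{1,s}$ | $\mathrm{C_=P}^O$ | $\Pi_{j+1,s-1}$ | $\Sigma_{1,s}$ |

Setting $s=0$ in the first two rows gives the classification of [7]. The last row follows a different pattern, since $\mathrm{C_=P}^O\subseteq \mathrm{PP}^O$. For the max–average diagrams used in [11], evaluation is $\mathrm{NP^{PP}}$-complete and equivalence is $(\Pi_2^p)^{\mathrm{PP}}$-complete.

(2) With product, suppose a relative gap between Yes and No instances is promised. Then Evaluation and Satisfiability follow the table for every prefix that starts with min or max. For all other prefixes, Satisfiability is $\Sigma_{1,s}$-complete and Evaluation is Turing equivalent to level $s$ of the counting hierarchy.

(3) With product and no promise, suppose that no product block is directly followed by a sum or average block. Then the classification in (2) still holds, up to randomized reductions where the first index of the class is below 2. If the prefix starts with min or max, Equivalence and Value also follow the table.

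Several earlier results are close to ours. Wagner [19] and Torán [18] characterized the counting hierarchy by quantifiers that return truth values. Littman, Goldsmith and Mundhenk [12] showed that a maximum over a sum gives an $\mathrm{NP^{PP}}$-complete problem. Azar and Micali [2] characterized the counting hierarchy by constant-round games that alternate maximization and expectation. Their use of a quadratic penalty to enforce a correct count underlies Lemma 6. Cohen, Nutt and Sagiv [3] studied the decidability of bounded equivalence for aggregate queries.

Products create numbers with exponentially many bits. The methods of [1, 6] handle such numbers at some level of the counting hierarchy, but (3) requires exactly one level per block. For this we use a version of Meiburg's sign test [13], which places the positivity problem for straight-line programs in $\mathrm{BPP^{PP}}$.

Section 2 defines the problems, and Section 3 gives the constructions shared by all reductions. Section 4 proves (1), and Section 5 proves (2) and (3). Section 6 lists the cases that remain open.

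## 2 GFODDs and their Computational Problems

### 2.1 Syntax

A signature has predicates of bounded arity, constants and equality. A GFODD $B$ consists of a graph and an aggregation list. The graph is rooted and acyclic. Each internal node is labeled by an atom and has a true edge and a false edge. Each leaf is labeled by a nonnegative rational written in binary. The list orders the variables and assigns to each an operator: max, min, sum, average or product.

A diagram is *sorted* if its atoms increase along every path. Atoms are ordered first by predicate and then lexicographically by arguments. Our algorithms do not need sorted diagrams, and our reductions produce sorted ones.

A *block* is a maximal run of variables with the same operator, where sum and average count as the same operator. We call such a block a sum block. The *prefix* of $B$ is the resulting word $w$ over $\{\max,\min,\mathrm{sum},\mathrm{prod}\}$. For any such word $v$, define $k(v)$ and $s(v)$ as in the introduction, with $k(v)=|v|$ if $v$ has no arithmetic block. Let $t(v)$ be the total number of arithmetic blocks.

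Throughout, $w$ is fixed and contains an arithmetic block. We write $k,s,t$ for its parameters.

### 2.2 Semantics

An interpretation $I$ has a finite nonempty domain, of size $|I|$. A valuation of the variables determines a path in $B$, and hence a leaf value. Aggregating these values from the last variable to the first gives $\mathrm{MAP}_B(I)$.

Let $v$ be a suffix of $w$, and let $a$ consist of $B$, $I$ and a valuation of the variables before $v$. We write $\mathrm{MAP}_v(a)$ for the result of aggregating only the variables in $v$.

Multiply the leaves by a common denominator $Q$, replace averages by sums, and call the resulting integer $X_v(a)$. Multiplying all terms by $c>0$ multiplies a max, min or sum by $c$, and a product of $R$ terms by $c^R$. Therefore

$$\mathrm{MAP}_v(a)=X_v(a)\big/\big(Q^{d}|I|^{d'}\big). \tag{1}$$

The exponents $d,d'$ can be computed in binary in polynomial time and do not depend on the valuation. Always $X_v(a)\le 2^{2^{\mathrm{poly}}}$. Without products, both $X_v(a)$ and the denominator have polynomially many bits.

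### 2.3 Complexity Theory Notation

Let $\mathrm{C}_0\mathrm{P}=\mathrm{P}$ and $\mathrm{C}_{r+1}\mathrm{P}=\mathrm{PP}^{\mathrm{C}_r\mathrm{P}}$. We write
$$\Sigma_{i,r}=(\Sigma_i^p)^{\mathrm{C}_r\mathrm{P}},\qquad \Pi_{i,r}=(\Pi_i^p)^{\mathrm{C}_r\mathrm{P}},\qquad \mathrm{PH}_r=\textstyle\bigcup_i\Sigma_{i,r},$$
with $\Sigma_0^p=\Pi_0^p=\mathrm P$.

The class $\mathrm{GapP}^A$ consists of the differences of two $\#\mathrm P^A$ functions. The classes $\mathrm{PP}^A$ and $\mathrm{C_=P}^A$ consist of the languages $\{z:g(z)>0\}$ and $\{z:g(z)=0\}$, respectively, for $g\in\mathrm{GapP}^A$. We use the following facts, which hold relative to every oracle $A$.

- **(F1)** $\mathrm{GapP}^A$ contains the integer functions in $\mathrm{FP}^A$. It is closed under subtraction, exponentially long sums and polynomially long products [5].
- **(F2)** $\mathrm{PP}^{\mathrm{PH}^A}\subseteq \mathrm P^{\mathrm{PP}^A}=\mathrm P^{\#\mathrm P^A}$ [17]. In particular, $\mathrm{GapP}^{\mathrm{PH}_{r}}\subseteq\mathrm{FP}^{\mathrm C_{r+1}\mathrm P}$.
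- **(F3)** Every $\#\mathrm P^A$ function can be approximated within a factor of 2 in $\mathrm{FP}^{\mathrm{PH}^A}$ [16].
- **(F4)** $\mathrm{NP}^{\mathrm{BPP}^A}\subseteq\mathrm{BPP}^{\mathrm{NP}^A}$, and $(\Sigma_i^p)^{\mathrm{BPP}^A}=(\Sigma_i^p)^A$ for $i\ge2$ [15, 21].

Hardness refers to polynomial time many-one reductions unless stated otherwise.

### 2.4 Computational Problems

**Definition 1.** Let $V\geq 0$ be a rational in binary and $N$ an integer in unary. All input diagrams have prefix $w$.

- *Evaluation:* given $B,I,V$, decide whether $\mathrm{MAP}_B(I)\ge V$.
- *Satisfiability:* given $B,N,V$, decide whether $\mathrm{MAP}_B(I)\ge V$ for some $I$ with $|I|\le N$.
- *Value:* the same as Satisfiability, with $\mathrm{MAP}_B(I)=V$.
- *Equivalence:* given $N$ and diagrams $B_1,B_2$ with the same aggregation list, decide whether their maps agree on all $I$ with $|I|\le N$.
- *Edge Removal:* the special case of Equivalence in which $B_2$ results from $B_1$ by redirecting one edge to a zero leaf.

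These are the problems of [7]. Satisfiability is stated with a threshold, because arithmetic operators produce values that are not leaf values.

**Definition 2.** In *Gap Evaluation* and *Gap Satisfiability*, $V>0$ and the input also contains a rational $\varepsilon\in(0,1)$ in binary. The Yes instances are as above. The No instances have $\mathrm{MAP}_B(I)\le(1-\varepsilon)V$ for the given $I$, or for all $I$ with $|I|\le N$, respectively. Such a problem belongs to a class if some language in the class separates the Yes instances from the No instances. Reductions must respect the promise.

## 3 Counting with GFODDs

We first build numerical expressions with a prescribed prefix, and then translate them into diagrams.

In this section, $n$ is the length of the instance being reduced. Every function has $1^n$ as an implicit argument, and its other arguments have length polynomial in $n$. A *constant* is a rational computable from $1^n$ in polynomial time. We write $\chi_L$ for the characteristic function of $L$.

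For the empty word $v$, a *$v$-function* is a polynomial time function whose values come from a list of nonnegative constants computable from $1^n$. For $v=\mathrm{op}\cdot v'$, a $v$-function has the form
$$f(a)=\mathop{\mathrm{op}}_{0\le x<R} f'(a,x),$$
where $f'$ is a $v'$-function and the *range* $R$ is a positive integer constant. Thus $f$ has one range for each block and an innermost *leaf function* $\lambda$.

**Lemma 3.** For every $v$:

(a) Every nonnegative constant is a $v$-function.

(b) The ranges of a $v$-function can be enlarged arbitrarily without changing its values.

(c) A $v$-function can be multiplied by a positive constant without changing its ranges.

(d) The $v$-functions are closed under case distinctions on polynomial time conditions.

**Proof.** We use induction on $|v|$, where the empty word is immediate. For (a), use range 1. For (b), add terms equal to 0 in a sum, equal to 1 in a product, and equal to the first term in a max or min. The inner ranges are enlarged by induction. For (c), scale every term, except that in a product only the first term is scaled. For (d), make the ranges equal by (b) and move the case distinction inside. ∎

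The next lemma records two normal forms. They follow the standard technique of guessing oracle answers; see [18].

**Lemma 4.** (a) Every $g\in\mathrm{GapP}^{\Sigma_{i,r}}$ can be written as
$$g(a)=|\{x<R:(a,x)\in L\}|-R',$$
with integer constants $R\ge1$ and $R'\ge0$, and with $L\in\Pi_{i,r}$. The same holds with $L\in\Sigma_{i,r}$.

(b) Let $L\in\mathrm P^{\mathrm C_r\mathrm P}$ with $r\ge1$. There are a nonnegative $e\in\mathrm{GapP}^{\mathrm C_{r-1}\mathrm P}$ and a polynomial time $b$ with values in $\{0,1\}$ that have the following property. For each $a$, exactly one string $\tau$ of a prescribed polynomial length has $e(a,\tau)=0$, and this string has $b(a,\tau)=\chi_L(a)$.

**Proof.** (a) Counting the rejecting paths of the subtracted machine gives $g=h-2^{p}$, with $h\in\#\mathrm P^{\Sigma_{i,r}}$ and $p$ polynomial in $n$. For $i=0$, let $L$ be the set of accepting paths.

For $i\ge1$, extend each accepting path by its oracle answers and by the lexicographically least witness of each Yes answer. This extension is unique, and its correctness is a $\Pi_{i,r}$ condition. For the second form, apply the first to $-g$ with $R\ge2^p$, and take the complement of $L$.

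(b) Decide $L$ by a clocked machine that makes a prescribed number of queries to some $h\in\#\mathrm P^{\mathrm C_{r-1}\mathrm P}$. Let $\tau=(\tau_1,\tau_2,\dots)$ list proposed answers. Let $q_1,q_2,\dots$ be the resulting queries and $b(a,\tau)$ the resulting output. Put $e(a,\tau)=\sum_i(\tau_i-h(q_i))^2$ and apply (F1). Only the list of correct answers makes $e$ vanish. ∎

Diagram values are nonnegative, while the functions $g$ above need not be. We therefore encode them through an increasing map.

**Definition 5.** A word $v$ *represents* an integer function $g$ if, for every polynomial $p$, there are a $v$-function $f$ and a constant $\gamma\in(0,1]$ such that
$$f(a)=\varphi\big(g(a)+\delta(a)\big),\qquad |\delta(a)|\le2^{-p(n)}.$$
Here $\varphi$ is either the linear map $u\mapsto1+\gamma u$ or the exponential map $u\mapsto(1+\gamma)^u$. The representation is *exact* if $\varphi$ is linear and $\delta=0$.

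If $g$ takes values in $\{0,1\}$, we may use either form of $\varphi$. The two forms agree at 0 and 1, and the exponential one has slope between $\gamma/4$ and $4\gamma$ on $[-1,2]$. So when $|\delta|\le 1/4$, switching forms increases $|\delta|$ by a factor of at most 4.

**Lemma 6.** Let $v$ be a suffix of $w$, and let $r=s(v)$.

(a) If $v$ is empty or starts with max, then it represents $\chi_L$ for every $L\in\Sigma_{k(v),r}$. If it starts with min, then it represents $\chi_L$ for every $L\in\Pi_{k(v),r}$.

(b) If $v=\mathrm{op}\cdot v'$ with op arithmetic, then $v$ represents every function in $\mathrm{GapP}^{\mathrm C_{r-1}\mathrm P}$. If $v'$ does not start with an arithmetic block, then $v$ represents every function in $\mathrm{GapP}^{\Sigma_{k(v'),r-1}}$.

If $v$ has no product, these representations are exact.

**Proof.** We use induction on $|v|$. For the empty word, take $f=1+\chi_L$. Now let $v=\mathrm{op}\cdot v'$. Constant terms, scaling and case distinctions are provided by Lemma 3.

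*A max or min block.* Since $\varphi$ is increasing, taking a max or min of represented functions does not increase the error bound. If $v'$ does not start with an arithmetic block, this step simulates the first quantifier of $L$.

Otherwise $k(v)=1$. Then $L$ is defined by $\exists x$ or $\forall x$ applied to some $L'\in\mathrm P^{\mathrm C_r\mathrm P}$. Apply Lemma 4(b) to $L'$. Every incorrect $\tau$ has $b-e\le0$ and $b+e\ge1$. So, in the two cases respectively,
$$\chi_L=\max_{x,\tau}\,(b-e)\qquad\text{and}\qquad\chi_L=\min_{x,\tau}\,(b+e).$$
By induction, $v'$ represents $b\pm e$.

*An arithmetic block not followed by another one.* Write $g$ as in Lemma 4(a), choosing the form for which $v'$ represents $\chi_L$. Let $f$ be such a representation. For a sum, use the linear form:
$$\sum_{x<R}f(a,x)=(R+\gamma R')+\gamma\big(g(a)+\delta'\big).$$
Dividing by $R+\gamma R'\ge1$ gives a linear representation. For a product, use the exponential form and add $R'$ factors equal to $1/(1+\gamma)$. The result is $(1+\gamma)^{g(a)+\delta'}$.

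In both cases $|\delta'|\le R\max|\delta|$. Since $R$ does not depend on the precision chosen for $f$, this error can be made as small as required.

*A product followed by a sum.* Here $s(v')=r$. Give the product range 1 and use the representation for $v'$.

*A sum followed by a product.* Here $s(v')=r-1\ge1$. Write $g$ as in Lemma 4(a) with $L\in\mathrm P^{\mathrm C_{r-1}\mathrm P}$, and apply Lemma 4(b) to $L$.

For a polynomial $q\ge7$, let the $v'$-function $f$ represent $-e$ with error at most $2^{-2q}$, and put $K=\lceil2q/\gamma\rceil$. Since $v'$ starts with a product, repeating each factor $K$ times shows that $f^K$ is a $v'$-function.

Both forms of $\varphi$ satisfy $\varphi(u)\le2^{\gamma u}$ for $u\le0$. Thus $e\ge1$ gives $0\le f^K\le2^{-\gamma K/2}\le2^{-q}$. If $e=0$, then
$$|\ln f^K|\le2\gamma K\,2^{-2q}\le(4q+2)2^{-2q},$$
so $|f^K-1|\le2^{-q}$. It follows that
$$1+\sum_{x,\tau}b(a,x,\tau)\,f(a,x,\tau)^K=(1+R')+g(a)+\delta',$$
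where $|\delta'|$ is at most $2^{-q}$ times the number of pairs $(x,\tau)$. That number does not depend on $q$. Choose $q$ large enough and divide by $1+R'$.

Without products, no step introduces an error or an exponential map. ∎

To translate these functions into diagrams, we let the interpretation encode a string $\alpha\in\{0,1\}^m$, where $m$ is polynomial in $n$. Put $N=\max(m,3)$ and use one binary predicate $E$.

An interpretation is *legal* if it has exactly $N$ objects and $E$, restricted to pairs of distinct objects, is a strict linear order. If this order is $o_1<\dots<o_N$, the interpretation encodes the bits $\alpha_i=E(o_i,o_i)$ for $i\le m$. Every $\alpha$ is encoded by some legal interpretation.

Let $\iota=0$ if $w$ has a sum block, and let $\iota=1$ otherwise.

**Lemma 7.** Let $f(z,\alpha)$ be a $w$-function. Designate each sum block of $w$ to consist either of sums or of averages. From $z$ one can compute in polynomial time a sorted diagram $B$ with prefix $w$, over $E$ and equality, such that for $|I|\le N$,
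$$\mathrm{MAP}_B(I)=\begin{cases}f(z,\alpha)&\text{if $I$ is legal and encodes }\alpha,\\ \iota&\text{if $I$ is not legal.}\end{cases}$$

Two $w$-functions can be translated with the same aggregation list. Suppose, in addition, that $w$ has no product, the two functions have the same ranges, and the second leaf function is obtained from the first by changing it to 0 on a polynomial time set where it is constant. Then the diagrams can be chosen to form an instance of Edge Removal.

**Proof.** We begin with the case where all sum blocks consist of sums.

**The main construction.** Enlarge the range of block $i$ to $N^{m_i}$ with $m_i\ge1$. Give this block $m_i$ variables, which on a legal interpretation are read as digits in base $N$.

Add *naming variables* $u_1,\dots,u_N$ to a sum block if there is one, and otherwise to a product block. The diagram first tests $E(u_i,u_j)\wedge\neg E(u_j,u_i)$ for all $i<j$. Failure leads to the leaf $\iota$. The test forces the $u_i$ to be distinct. For $|I|\le N$, it therefore succeeds exactly when $I$ is legal and $u_i=o_i$ for all $i$.

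After this test, an equality $x=y$ can be checked as $E(x,y)\leftrightarrow E(y,x)$. Also, a variable $y\in\{u_1,u_3\}$ stores a bit, which the single atom $E(y,u_2)$ reads.

Build a polynomial size circuit for the leaf function of $f$, with $z$ fixed. Its inputs are the bits $E(u_i,u_i)$ and the conditions $x=u_i$ for the digit variables $x$. It has one output for each possible leaf value, exactly one of which is true.

For each gate, including the inputs, add a variable to the last block. The diagram checks that each such variable lies in $\{u_1,u_3\}$ and stores the correct bit. Each check has constant size. Failure leads to a leaf $\nu$ that is neutral for the last operator: 0 for max or sum, 1 for product, and the largest leaf value for min. After these checks, a chain of nodes reads the outputs. Each true output leads by a single edge to its leaf.

**Correctness.** For the correct naming, exactly one valuation of the gate variables passes the checks. Aggregating over the gate variables therefore gives the value of the leaf function.

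For an incorrect naming, all paths reach $\iota$, and the later blocks preserve this value. Indeed, every operator preserves 0, and if $\iota=1$ there is no sum. Since $\iota$ is neutral for the block containing the naming variables, only the correct naming contributes to that block. If $I$ is not legal, every naming is incorrect and the map is $\iota$.

**Handling ordering.** As in [7], we obtain a sorted diagram by copying variables. Number the internal nodes topologically. Replace the label $E(y,y')$ of node $i$ by $E(c_i,c_i')$, using new variables in the last block, ordered as $c_1\prec c_1'\prec c_2\prec\cdots$.

Above the root, test all the equalities $c_i=y$ and $c_i'=y'$ in sorted order, with failure leading to $\nu$. Exactly one valuation of the copies passes, so the map is unchanged. The diagram is now sorted, with equality preceding $E$.

**Handling averages.** On a legal interpretation, averaging a block of $M$ variables divides its sum by $N^M$. For every block except the last, $M$ is known before the circuit is built. We multiply the terms of that block by $N^M$ beforehand, which by Lemma 3(c) leaves the ranges unchanged. For the last block, we multiply all leaves by $N^M$ at the end. Illegal interpretations still have value 0.

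**Pairs and edge removal.** For two functions, use common ranges and one circuit with two sets of outputs. Include the copies for both output chains in both diagrams.

Under the additional assumption, padding and scaling preserve the stated relation between the two leaf functions. Add an output for the set on which they may differ, and read it first. Redirecting its true edge to 0 turns the first diagram into a diagram for the second function. ∎

The reductions use one more observation. Suppose that $f$ represents $g$ with $|\delta|\le1/4$, and put $V=1+\gamma/2$. For either form of $\varphi$,

$$g\ge1\ \Rightarrow\ f>V,\qquad\qquad g\le0\ \Rightarrow\ f\le1+\gamma/4\le(1-\gamma/6)V. \tag{2}$$

The value $\iota$ also satisfies the bound on the right.

## 4 The Complexity of Reasoning with Sum and Average

The membership proofs share the following lemma, which holds for all prefixes.

**Lemma 8.** Let $v$ be the suffix of $w$ that starts at its first arithmetic block. Suppose that $\mathrm{MAP}_v(a)$ can be compared, in $\mathrm P^A$, with another such value or with a given rational. Then, relative to $A$:

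- Evaluation is in $\Sigma_k^p$ if $w$ starts with max, and in $\Pi_k^p$ otherwise.
- Satisfiability is in $\Sigma_k^p$ if $w$ starts with max, and in $\Sigma_{k+1}^p$ otherwise.
- Equivalence is in $\Pi_{k+1}^p$, and Value is in $\Sigma_{k+1}^p$.

**Proof.** In a test $\mathrm{MAP}_B(I)\ge V$ or $\mathrm{MAP}_B(I)>V$, the leading max and min blocks become existential and universal quantifiers. Guessing $I$ adds an existential quantifier, which merges with a leading max. For Value, guess $I$ and make both tests.

Finally, $\mathrm{MAP}_B(I)$ is always one of the numbers $\mathrm{MAP}_v(a)$. So two maps differ on $I$ if and only if exactly one of them is at least $y$, for some such number $y$ of either diagram. Guessing $I$ and the argument $a$ that specifies $y$ places non-equivalence in $\Sigma_{k+1}^p$. ∎

For the rest of this section, $w$ has no product. When $w=\mathrm{sum}\cdot w'$, put $j=k(w')$ and $O=\Sigma_{j,s-1}$.

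**Lemma 9.** For every suffix $v$ of $w$, we have $X_v\in\mathrm{FP}^{\Sigma_{k(v),s(v)}}$. If $v=\mathrm{sum}\cdot v'$, then $X_v\in\#\mathrm P^{\Sigma_{k(v'),s(v)-1}}$.

**Proof.** We use induction on $|v|$. The empty word only requires following a path. If $v$ starts with a sum, then $X_v$ is an exponentially long sum of nonnegative integers computable with the stated oracle. This gives the second claim, and the first follows by (F2). Otherwise, the leading min and max blocks express $X_v\ge T$ with $k(v)$ quantifier blocks. Binary search on $T$ then computes $X_v$. ∎

By (1), Lemma 8 therefore applies with $A\in\mathrm C_s\mathrm P$.

The reductions below for Evaluation and Satisfiability, and those for Equivalence and Value when $k\ge1$, only use representations with $|\delta|\le1/4$. This will allow us to reuse them in Section 5.

**Theorem 10.** Let $w$ have no product. Evaluation is $\Sigma_{k,s}$-complete if $w$ starts with max, $\Pi_{k,s}$-complete if it starts with min, and $\mathrm{PP}^O$-complete if it starts with sum.

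**Proof.** Membership follows from Lemma 8 in the first two cases. In the third case it follows from $X_w\in\#\mathrm P^O$.

For hardness, let $L$ be in the stated class. By Lemma 6, $w$ represents a function $g$ such that $z\in L$ if and only if $g(z)\ge1$. Apply Lemma 7 with $m=0$. Output the diagram, a legal interpretation and $V=1+\gamma/2$. Correctness follows from (2). ∎

**Theorem 11.** Let $w$ have no product. Satisfiability is $\Sigma_{k,s}$-complete if $w$ starts with max, and $\Sigma_{k+1,s}$-complete otherwise.

**Proof.** Membership follows from Lemma 8. For hardness, it suffices to represent a function $g$ such that $z\in L$ if and only if $g(z,\alpha)\ge1$ for some $\alpha$. Lemma 7 and (2) then give the reduction.

If $w$ starts with max, take $g=\chi_L$. If $w$ starts with min, write $L=\{z:\exists\alpha\,(z,\alpha)\in L'\}$ with $L'\in\Pi_{k,s}$, and take $g=\chi_{L'}$.

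If $k=0$, write $L=\{z:\exists x\,(z,x)\in L'\}$ with $L'\in\mathrm P^{\mathrm C_s\mathrm P}$. Apply Lemma 4(b) to $L'$, and take $\alpha=(x,\tau)$ and $g=b-e$. Then $g\le1$, with equality exactly when $\tau$ is correct and $(z,x)\in L'$. ∎

**Theorem 12.** Let $w$ have no product. If $k\ge1$, then Equivalence and Edge Removal are $\Pi_{k+1,s}$-complete. If $k=0$, then Equivalence is $\mathrm{C_=P}^O$-complete and Edge Removal is $\Pi_{j+1,s-1}$-complete.

**Proof.** **Membership.** For $k\ge1$, use Lemma 8. For $k=0$, scale both diagrams by the same $Q$, and let $X^{(1)}(I)$ and $X^{(2)}(I)$ be their integer values. The diagrams are equivalent if and only if
$$\sum_{|I|\le N}\big(X^{(1)}(I)-X^{(2)}(I)\big)^2=0.$$
The left side is in $\mathrm{GapP}^O$ by Lemma 9 and (F1).

Removing an edge cannot increase any term of the outer sum. So for Edge Removal, the sums agree if and only if all corresponding terms agree. Checking this for all $I$ and all terms is in $\mathrm{coNP}^O=\Pi_{j+1,s-1}$.

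**Hardness when $k\ge1$.** Let $L=\{z:\forall\alpha\,(z,\alpha)\in L'\}$ with $L'\in\Sigma_{k,s}$, and let op be the first operator of $w$. Let $f$ represent $\chi_{L'}$ if op is max, and $1-\chi_{L'}$ if op is min.

Put $V=1+\gamma/2$ and $F=\mathrm{op}(f,V)$. This is a $w$-function, obtained by adding one term to the first block. By (2),

$$F=f\iff(z,\alpha)\in L',\qquad\qquad F=V\iff(z,\alpha)\notin L'. \tag{3}$$

The diagrams for $F$ and $f$ agree on illegal interpretations. Hence they are equivalent if and only if $z\in L$.

For Edge Removal, use an exact representation, so that $f\in\{1,1+\gamma\}$. Then $\mathrm{op}(f,V)=\mathrm{op}(f,1)$ if and only if $(z,\alpha)\in L'$. Write the added constant $V$ as the sum of two terms, $1$ and $\gamma/2$, in the first sum block. Changing the second term to 0 turns $V$ into 1. This is a change of the form allowed in Lemma 7.

**Hardness when $k=0$.** For Equivalence, let $L=\{z:g(z)=0\}$ with $g\in\mathrm{GapP}^O$. Compare the exact representation $1+\gamma g$ with the constant 1.

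For Edge Removal, let $L=\{z:\forall\alpha\,(z,\alpha)\in L'\}$ with $L'\in\Sigma_{j,s-1}$, and give the first block range 1. There are three cases.

- If $s\ge2$, use the preceding construction for $w'$.
- If $s=1$ and $j\ge1$, then $w'$ consists only of min and max blocks. Let op be its first operator. The function $f=\chi_{L'}$, for max, or $f=1-\chi_{L'}$, for min, is itself a $w'$-function. Compare $\mathrm{op}(f,1/2)$ with $\mathrm{op}(f,0)$.
- If $w'$ is empty, compare $1-\chi_{L'}$ with 0.

In each case the two functions agree exactly on $L'$, and Lemma 7 gives an instance of Edge Removal. ∎

**Theorem 13.** Let $w$ have no product. Value is $\Sigma_{k+1,s}$-complete.

**Proof.** Membership follows from Lemma 8. For $k\ge1$, use $F$ and $V$ from (3). Since $\iota<V$, the value $V$ is attained if and only if $z\notin L$, and $L$ is an arbitrary language in $\Pi_{k+1,s}$. For $k=0$, represent the function $b-e$ from Theorem 11 exactly, and ask for the value $1+\gamma$. ∎

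## 5 The Complexity of Reasoning with Product

We now allow all operators, and start with the gap problems. Values may have exponentially many bits, so the algorithm works with their logarithms. The key step approximates the logarithm of a sum by a single GapP function. A product above that sum then merely lengthens the sum that defines this function.

The condition $X_v(a)>0$ is in PH, since max and sum act on it as $\exists$, and min and product act as $\forall$. We can thus detect zeros and give them logarithm $-\infty$.

**Lemma 14.** Let $v$ be a suffix of $w$, let $r=s(v)$, and let $p\ge1$ be given in unary.

(a) If $v$ starts with an arithmetic block, there are $G\in\mathrm{GapP}^{\mathrm{PH}_{r-1}}$ and a positive integer $D\in\mathrm{FP}$ such that $|G/D-\ln X_v(a)|\le2^{-p}$ whenever $X_v(a)>0$. The integer $D$ does not depend on the valuation.

(b) For every $v$, the value $\ln X_v(a)$ can be approximated within $2^{-p}$ in $\mathrm{FP}^{\mathrm{PH}_r}$.

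**Proof.** We use induction on $|v|$. Part (b) is immediate for the empty word. It follows from (a) and (F2) when $v$ starts with an arithmetic block. For a max or min block, take the max or min of the approximations, using a $\mathrm{PH}_r$ oracle.

It remains to prove (a). Let $v=\mathrm{op}\cdot v'$, and let the first block have $R$ valuations.

Suppose that op is a product and $v'$ does not start with a sum. Then $s(v')=r-1$. By (b), we can approximate the logarithm of each factor within $2^{-p}/R$ by a multiple of a common $1/D$. The sum of the numerators is the required $G$.

If op is a product and $v'$ starts with a sum, then $s(v')=r$. Apply (a) to $v'$ with error $2^{-p}/R$, and add the functions $G$ using (F1).

Finally, let op be a sum, so that $s(v')=r-1$. All the following computations use a $\mathrm{PH}_{r-1}$ oracle. By (b), we can find an integer $\mu$ with
$$2^\mu\le\max_xX_{v'}(a,x)\le2^{\mu+3}.$$
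Put $q=p+\lceil\log_2R\rceil+5$. Again by (b), we can compute a nonnegative integer within 2 of each number $2^{q-\mu}X_{v'}(a,x)$, since these numbers are at most $2^{q+3}$.

The sum $M$ of these integers is in $\#\mathrm P^{\mathrm{PH}_{r-1}}$. It approximates $2^{q-\mu}X_v(a)\ge2^q$ with relative error at most $2R/2^q\le2^{-p-4}$.

By (F3), we can find an integer $\kappa\ge0$ with $1/8\le M/2^\kappa\le1$. This integer is at most a polynomial bound $\kappa_0$ that does not depend on the valuation. Consider
$$(\mu+\kappa-q)\ln2-\sum_{h=1}^{H}\frac{(1-M/2^\kappa)^h}{h}.$$
The omitted tail of the series is at most $8(7/8)^H$. So for a suitable $H=O(p)$, the expression is within $2^{-p-1}$ of $\ln X_v(a)$.

Replace the first term by a multiple of $2^{-p-3}$ within $2^{-p-2}$ of it, and multiply by $D=H!\,2^{H\kappa_0+p+3}$. The result is a polynomial in $M$ of degree $H$, whose integer coefficients are computable with the oracle. By (F1), it is in $\mathrm{GapP}^{\mathrm{PH}_{r-1}}$. ∎

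**Theorem 15.** Let $w$ be any prefix with an arithmetic block.

(a) Gap Evaluation is $\Sigma_{k,s}$-complete if $w$ starts with max, and $\Pi_{k,s}$-complete if it starts with min. If $k=0$, it is $\mathrm C_s\mathrm P$-hard and belongs to $\mathrm P^{\mathrm C_s\mathrm P}$.

(b) Gap Satisfiability is $\Sigma_{k,s}$-complete if $w$ starts with max, and $\Sigma_{k+1,s}$-complete otherwise.

**Proof.** Let $v$ be the suffix starting at the first arithmetic block. By Lemma 14(a), (F2) and (1), we can approximate $\ln(\mathrm{MAP}_v(a)/V)$ within $\varepsilon/4$ in $\mathrm{FP}^{\mathrm C_s\mathrm P}$. Test whether the approximation is at least $-\varepsilon/2$. This test accepts every value at least $V$ and rejects every value at most $(1-\varepsilon)V$. Placing the quantifiers of Lemma 8 in front of the test proves membership.

For hardness, use the reductions of Theorems 10 and 11, taking $L\in\mathrm C_s\mathrm P$ for Evaluation when $k=0$. Lemma 6 supplies the required representations for every prefix. By (2), the reductions respect the promise with $\varepsilon=\gamma/6$. ∎

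For example, Gap Evaluation for $\mathrm{prod}\cdot\mathrm{sum}$ is in $\mathrm{P^{PP}}$, while for $\mathrm{sum}\cdot\mathrm{prod}$ it is $\mathrm{PP^{PP}}$-hard.

For the exact problems, we work with residues. Call an integer function $X$ *$A$-modular* if $|X|\le2^{2^{\mathrm{poly}}}$ and $X\bmod m$ can be computed in $\mathrm{FP}^A$, for $m$ given in binary. Below, the number of terms $R=R(a)$ is computable in binary in polynomial time.

**Lemma 16.** Let $X(a,x)$ be $A$-modular, and let $d(a,x)$ be a positive integer computable in polynomial time. The sign of $\sum_{x<R}X(a,x)/d(a,x)$ can be computed in $\mathrm{BPP}^{\mathrm{PP}^A}$.

This is a version of Meiburg's sign test [13], and we claim no novelty for its method. We need the summation and the sign test to share one level of counting, so Appendix A proves the lemma in this form.

**Lemma 17.** Let $X(a,x)$ and $X'(a,x)$ be nonnegative and $A$-modular. Put $P=\prod_{x<R}X(a,x)$ and $P'=\prod_{x<R}X'(a,x)$.

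(a) $P$ is $\mathrm{PP}^A$-modular.

(b) If the bit lengths of $X$ and $X'$ are computable in $\mathrm{FP}^A$, then $P\ge P'$ can be decided in $\mathrm{BPP}^{\mathrm{PP}^A}$.

**Proof.** (a) We use discrete logarithms, as in [8]. An NP oracle factors the modulus, so by Chinese remaindering it suffices to treat a prime power $p^e$.

Every residue has the form $p^{i_1}(-1)^{i_2}g^{i_3}$ with exponents at most $p^e$. Here $g$ is a primitive root modulo $p^e$ if $p$ is odd, and $g=5$ if $p=2$. An NP oracle finds the least such $g$, and the lexicographically first exponent triple for each factor. The three sums of exponents are in $\#\mathrm P^{\mathrm{NP}^A}$. Apply (F2) and repeated squaring.

(b) Queries to $\mathrm{NP}^A$ detect zero factors, so assume there are none. Let $\beta$ bound the bit lengths of all factors, and put $W=R\beta$. Then $P,P'\le2^W$. Hence $P<P'$ implies $\ln P-\ln P'\le-2^{-W}$.

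If a factor $X$ has bit length $b$, then $0<1-X/2^b\le1/2$, and
$$\ln X=\sum_{h\ge1}\frac{b\,2^{-h}-(1-X/2^b)^h}{h}.$$
The tail after $H$ terms has absolute value at most $\beta2^{-H}$. Choose an integer $H$, with polynomially many bits, such that $2R\beta2^{-H}<2^{-W-1}$. Let $S$ be the resulting approximation of $\ln P-\ln P'$. Then $P\ge P'$ if and only if $S+2^{-W-1}>0$.

Multiply this expression by $2^{\beta H+W+1}$. It becomes the integer $2^{\beta H}$ plus a sum, over the factors and over $h\le H$, of terms
$$\pm\frac{2^{W+1}\big(b\,2^{\beta H-h}-(2^b-X)^h\,2^{\beta H-bh}\big)}{h}.$$
The numerators are $A$-modular, by repeated squaring. Lemma 16 determines the sign. ∎

**Theorem 18.** For every prefix $w$ with $t\ge1$ arithmetic blocks, the upper bounds of Lemma 8 hold with some $A\in\mathrm{BPP}^{\mathrm C_t\mathrm P}$. If no product block is directly followed by a sum block, so that $t=s$, then the following hold.

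(a) For $k\ge1$, Equivalence is $\Pi_{k+1,s}$-complete and Value is $\Sigma_{k+1,s}$-complete.

(b) Evaluation and Satisfiability are complete for the classes of Theorem 15 whenever the first index of the class is at least 2.

(c) Where Theorem 15 gives $\Sigma_{1,s}$ or $\Pi_{1,s}$, the exact problem is hard for that class and belongs to $\mathrm{BPP}^{\Sigma_{1,s}}$. For $k=0$, Evaluation is $\mathrm C_s\mathrm P$-hard and belongs to $\mathrm{BPP}^{\mathrm C_s\mathrm P}$.

**Proof.** A *power product* is a product of nonnegative integer powers, given as a list of bases and exponents in binary. We prove two statements by induction on the suffix $v$, with $r=t(v)$.

(i) Residues and bit lengths of the values $X_v$, and comparisons between two such values, can be computed in $\mathrm{FP}^{\mathrm{PH}_r}$.

(ii) If $v$ starts with an arithmetic block, then $cY\ge c'Y'$ can be decided in $\mathrm{BPP}^{\mathrm C_r\mathrm P}$. Here $c,c'$ are power products, and each of $Y,Y'$ is a value of $X_v$ or the number 1.

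The empty word is immediate. For a max or min block, the comparisons in (i) allow a $\mathrm{PH}_r$ oracle to find the first valuation that attains the optimum. So (i) is inherited from the next suffix.

For a sum block, $cY-c'Y'$ is an exponentially long sum of $\mathrm{PH}_{r-1}$-modular integers. Lemma 16 and (F2) give (ii). Residues are obtained by summing the residues of the terms and applying (F2).

For a product block, expand $c$ and $c'$ into exponentially many factors of polynomial length, and pad with ones. Lemma 17 and (F2) give (ii) and the residues.

In both arithmetic cases, $\mathrm{BPP}^{\mathrm C_r\mathrm P}\subseteq\mathrm{PH}_r$ by (F4). Bit lengths are then found by binary search, comparing with powers of 2. This completes the induction.

By (1), statement (ii) supplies the comparisons required in Lemma 8. When $t=s$, the membership claims in (a)–(c) follow from (F4). Hardness of Evaluation and Satisfiability follows from Theorem 15. Hardness of Equivalence and Value follows from (3), which holds for every prefix with $k\ge1$. ∎

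## 6 Discussion

For min, max, sum and average, the classification is complete. Each sum block contributes one level of counting. Alternations of min and max matter only before the first sum or, when the prefix starts with a sum, directly after it.

The classification also bears on diagram simplification, where equivalence tests are commonly replaced by evaluation on selected models. For prefixes that start with min or max, this replacement saves one alternation, as in [7]. For product-free prefixes that start with a sum, the worst case offers no such saving. For example, with a single block of averages, Evaluation is PP-complete, Equivalence is $\mathrm{C_=P}$-complete, and Edge Removal is coNP-complete.

Four questions about products remain open.

1. If a product block is directly followed by a sum block, our lower bounds for the exact problems use $s$ levels of counting and our upper bounds use $t>s$. Theorem 15 shows that any further hardness of Evaluation or Satisfiability must come from values extremely close to the threshold.
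2. We do not classify Equivalence and Value for prefixes that contain a product and start with an arithmetic block. Theorem 18 gives only upper bounds for them.
3. We do not classify Edge Removal in the presence of products.
4. We do not know whether the randomization in Theorem 18(c) is necessary.

## References

[1] E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen and P. B. Miltersen. On the complexity of numerical analysis. *SIAM Journal on Computing*, 38(5), 2009.

[2] P. D. Azar and S. Micali. Rational proofs. In *STOC*, 2012.

[3] S. Cohen, W. Nutt and Y. Sagiv. Equivalences among aggregate queries with negation. *ACM Transactions on Computational Logic*, 6(2), 2005.

[4] R. Crandall and C. Pomerance. *Prime Numbers: A Computational Perspective*. Springer, second edition, 2005.

[5] S. Fenner, L. Fortnow and S. Kurtz. Gap-definable counting classes. *Journal of Computer and System Sciences*, 48(1), 1994.

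[6] C. Haase, S. Kiefer and M. Lohrey. Efficient quantile computation in Markov chains via counting problems for Parikh images. arXiv:1601.04661, 2016.

[7] B. J. Hescott and R. Khardon. The complexity of reasoning with FODD and GFODD. arXiv:1407.1408, 2014.

[8] W. Hesse, E. Allender and D. A. M. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. *Journal of Computer and System Sciences*, 65(4), 2002.

[9] B. R. McDonald. *Finite Rings with Identity*. Marcel Dekker, 1974.

[10] S. Joshi, K. Kersting and R. Khardon. Decision-theoretic planning with generalized first-order decision diagrams. *Artificial Intelligence*, 175(18), 2011.

[11] S. Joshi, R. Khardon, P. Tadepalli, A. Raghavan and A. Fern. Solving relational MDPs with exogenous events and additive rewards. In *ECML PKDD*, 2013.

[12] M. L. Littman, J. Goldsmith and M. Mundhenk. The computational complexity of probabilistic planning. *Journal of Artificial Intelligence Research*, 9, 1998.

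[13] A. Meiburg. $\exists\mathbb R\subseteq\mathsf{CH}$. arXiv:2610.10514, 2026.

[14] N. Nisan. The communication complexity of threshold gates. In *Combinatorics, Paul Erdős is Eighty*, volume 1, 1993.

[15] U. Schöning. Probabilistic complexity classes and lowness. *Journal of Computer and System Sciences*, 39(1), 1989.

[16] L. Stockmeyer. On approximation algorithms for #P. *SIAM Journal on Computing*, 14(4), 1985.

[17] S. Toda. PP is as hard as the polynomial-time hierarchy. *SIAM Journal on Computing*, 20(5), 1991.

[18] J. Torán. Complexity classes defined by counting quantifiers. *Journal of the ACM*, 38(3), 1991.

[19] K. W. Wagner. The complexity of combinatorial problems with succinct input representation. *Acta Informatica*, 23(3), 1986.

[20] C. Wang, S. Joshi and R. Khardon. First order decision diagrams for relational MDPs. *Journal of Artificial Intelligence Research*, 31, 2008.

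[21] S. Zachos. Probabilistic quantifiers and games. *Journal of Computer and System Sciences*, 36(3), 1988.

## A Detailed Proofs

### A.1 Proof of Lemma 16

As in [13], we rescale by a beta integral. We then find the correct scale by a randomized binary search, in the manner of [14].

Let $Y$ be the given sum. If all denominators are below $2^u$, then $Y=0$ or $|Y|\ge2^{-uR}$. After multiplying the numerators by $2^{uR+3}$, we may assume that $Y=0$ or $|Y|\ge8$. Choose an integer $W\ge1$, with polynomially many bits, such that $|Y|\le2^W$.

For $0\le\ell\le W$, put $Z_\ell=Y\theta_\ell$, where
$$\theta_\ell=\int_0^1y^\ell(1-y)^\ell\,dy=\sum_{i=0}^{\ell}\frac{(-1)^i\binom\ell i}{\ell+i+1}=\frac{(\ell!)^2}{(2\ell+1)!}.$$
We have $\theta_0=1$ and $4<\theta_\ell/\theta_{\ell+1}\le6$. Hence $Z_0=Y$ and $|Z_W|\le1$.

**Binomial coefficients as sums.** We first construct an integer function $c\in\mathrm{FP^{NP}}$ such that
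$$\sum_jc(\ell,i,m,j)\equiv\binom\ell i\pmod m,$$
where $j$ ranges over strings of polynomial length. An NP oracle factors $m$. Multiplying by Chinese remainder coefficients, and including the prime in the index $j$, reduces the task to $m=p^e$.

Let $T=p^D$ be the least power of $p$ greater than $\ell+1$. With an NP oracle, find the lexicographically first monic polynomial $h$ of degree $D$ that is irreducible modulo $p$. The Galois ring $S=(\mathbb Z/p^e\mathbb Z)[y]/(h)$ is local, has residue field $\mathbb F_T$, and has $T^{e-1}(T-1)$ units [9].

After factoring $T-1$, the oracle also finds the first $g\in S$ whose image generates $\mathbb F_T^*$. Put $\omega=g^{T^{e-1}}$. Then $\omega^{T-1}=1$, and $\omega$ has the same image as $g$ in $\mathbb F_T$.

For $0<|l|<T-1$, the element $\omega^l-1$ is therefore a unit, and so $\sum_{j=0}^{T-2}\omega^{jl}=0$. Expanding the binomial gives
$$\binom\ell i=(T-1)^{-1}\sum_{j=0}^{T-2}(1+\omega^j)^\ell\,\omega^{-ij}\qquad\text{in }S.$$
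Each term can be computed by repeated squaring. Taking its constant coefficient defines $c$, and unused indices contribute 0.

**Approximating $Z_\ell$ modulo $q$.** Let $q\ge100$ be given in binary, and put $m_{x,i}=q\,d(a,x)(\ell+i+1)$. Modulo 1,
$$\frac{Z_\ell}{q}\equiv\sum_{x,i,j}\frac{\big((-1)^i\,X(a,x)\,c(\ell,i,m_{x,i},j)\big)\bmod m_{x,i}}{m_{x,i}}.$$
Each term is computable with an $\mathrm{NP}^A$ oracle. Truncate all terms to polynomially many binary places, so that the total error is at most $1/q$. Up to a power of 2, the truncated sum is a $\#\mathrm P^{\mathrm{NP}^A}$ function.

By (F2), we can therefore compute in $\mathrm{FP}^{\mathrm{PP}^A}$ a rational $\rho_\ell\in(-q/2,q/2]$ such that $Z_\ell-\rho_\ell$ is within 1 of a multiple of $q$. If $|Z_\ell|\le30$, this multiple must be 0. Thus

$$|Z_\ell|\le30\ \Rightarrow\ |\rho_\ell-Z_\ell|\le1. \tag{4}$$

**Finding the sign.** Call $\ell$ *small* if $|\rho_\ell|\le4$. Call a prime $q$ *bad* if some small $\ell\le W$ has $|Z_\ell|>30$.

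A bad prime divides a nonzero integer within distance 5 of some $Z_\ell$. There are at most $11(W+1)$ such integers, and each has at most $W+3$ prime factors. By the standard estimates for the density of primes [4], a random prime with a sufficiently large polynomial number of bits is bad with probability below $1/10$. Such a prime can be sampled in polynomial time, with failure probability below $1/10$.

Fix a prime $q\ge100$ that is not bad. By (4), every small $\ell$ has $|Z_\ell|\le5$, and every other $\ell$ has $|Z_\ell|>3$. In particular, $W$ is small.

If 0 is small, then $|Y|\le5$, and so $Y=0$. Otherwise, binary search finds an $\ell$ that is not small while $\ell+1$ is small. For this $\ell$,
$$3<|Z_\ell|\le6|Z_{\ell+1}|\le30.$$
By (4), $\rho_\ell$ has the same sign as $Z_\ell$, which is the sign of $Y$. ∎
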